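\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
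\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spec}{spec}

\title{On the Importance of Normalization in Multimodal Learning:\\
Positive Pairs Have a Temperature of Their Own}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive methods such as CLIP are usually explained by a division of labor: positive pairs align the two modalities, and negative pairs keep the representation balanced. Ren and Li proved this for linear encoders normalized on average. We show that the picture changes when each output is normalized, as it is in CLIP. Positive pairs then balance the representation too, with an implicit inverse temperature $\beta_i$ that measures how much the modalities disagree about the \emph{magnitude} of feature $i$. For data with many independent latent factors, arbitrary invertible mixing and arbitrary measurable encoders, we prove that every minimizer of the CLIP loss at inverse temperature $\beta\ge0$ has, to leading order, the covariance spectrum $(\rho_i-\nu)_+/(\beta+\beta_i)$. Here $\rho_i$ are the canonical correlations and $\nu$ makes the sum equal to one. For Gaussian latents with top correlation $\rho$, the relevant $\beta_i$ are about $\rho(1-\rho^2)$. In a linear Gaussian model, we also prove that gradient flow on positive pairs alone reaches this spectrum in time polynomial in the dimension and linear in the condition number of the data. If the shared features are equally correlated, it converges to a perfectly aligned and perfectly balanced representation.
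\end{abstract}

\section{Introduction}

A photograph and its caption may agree that there is a dog in the scene and still disagree about how much the dog matters. It can fill the frame and receive one word, or sit in a corner and be the subject of the sentence. This paper shows that such disagreement helps a multimodal model to learn many features.

CLIP \citep{radford} trains two encoders to bring matching inputs (positive pairs) together and to push unrelated inputs (negative pairs) apart. A basic theoretical question is what the negative pairs contribute. \citet{renli} answered it in a linear model. They showed that positive pairs align the encoders but can leave the representation badly conditioned, and that negative pairs repair the conditioning. This agrees with the widely used view of contrastive learning as alignment plus uniformity \citep{wangisola}.

Their model makes two simplifications. Outputs are divided by their root mean square norm, whereas CLIP divides each output by its own norm. Moreover, the two modalities share their signal exactly. We find that once both simplifications are removed, the alignment term has a balancing effect of the same form as that of the negative pairs, and the two effects add. Our contributions are the following.

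\begin{enumerate}
\item We determine the spectrum of the minimizers of the CLIP loss over \emph{all measurable encoders}, for a large class of non-Gaussian data with many nearly equally correlated features. It is a water-filling profile in which feature $i$ sees the inverse temperature
\[
\underbrace{\beta}_{\text{negative pairs}}+\underbrace{\tfrac{\rho}{4}\,\E(\phi_i^2-\psi_i^2)^2}_{\text{normalization}} .
\]
Here $\phi_i$ and $\psi_i$ are the standardized values of the feature in the two modalities, and $\rho$ is the top canonical correlation.

\item The law includes $\beta=0$, where the loss uses only positive pairs and centering. It therefore tells us when negative pairs are needed. The second term vanishes for $\pm1$ features and for exactly shared features, and the features of \citet{renli} are both. For noisy Gaussian features it is positive, and the effective rank learned without negative pairs can be arbitrarily large.

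\item We prove that training finds this solution in a linear Gaussian model. Gradient flow on the cosine loss, with no negative pairs, predictor or stop-gradient, aligns and balances the representations in polynomial time. There is no restriction on the condition number of the data. The proof rests on an exact identity that writes the gradient as a sum of pairwise interactions between features.
\end{enumerate}

\section{Related Works}

\paragraph{Minimizers of contrastive losses}
\citet{wangisola} introduced alignment and uniformity. For quadratic surrogate losses and whitening constraints, the minimizers are spectral embeddings \citep{haochen,balestriero}. Linear multimodal encoders are related to singular value decompositions by \citet{nakada}, and Gaussian models without per-sample normalization are solved by \citet{baptista}. \citet{torralba} study a Gaussian surrogate for the uniformity term, and \citet{gui} study CLIP with an optimized temperature. That a quadratic penalty produces a thresholded spectrum is familiar. The new points here are the contribution of the sphere constraint and a matching lower bound over all encoders.

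\paragraph{Learning without negative pairs}
Existing explanations rely on a predictor with a stop-gradient \citep{tian}, and recent vision-language methods add a distributional regularizer \citep{kuhn}. The cosine loss is analyzed by \citet{halvagal} and \citet{bao}. Both use a predictor, and Bao works in a limit where the norms concentrate. Our effect comes from the fluctuations of the norms and needs no predictor. \citet{ziyin} observe that normalization can suppress weak directions, which is consistent with the threshold in our law. Centering is used in DINO \citep{caron}.

\paragraph{Statistics and Gaussian geometry}
The Gaussian constant has a classical origin: the correlation coefficient of $n$ samples has bias about $-\rho(1-\rho^2)/(2n)$ \citep{fisher}. Our Lemma~\ref{lem:expand} is a weighted form of this expansion. For Gaussian latents with equal correlations and $\beta=0$, our problem is closely related to the vector-valued Borell conjecture of \citet{hwang}, which says that $z/\norm z$ is exactly optimal. They proved it for negative correlations when the domain and target dimensions agree. \citet{heilman} proved it for $|\rho|\le0.5843$ in target dimension three and for $|\rho|\le3/5$ in higher dimensions. Our law is asymptotic and does not settle that conjecture. It covers unequal correlations, non-Gaussian data and negative pairs.

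\paragraph{Comparison with \citet{renli}}
They treat linear encoders and data with condition number at most $c\log d$. Under their normalization, the non-contrastive loss depends only on second moments. Their negative example, in which training ends with condition number $d^{\Omega(1)}$, therefore applies to equally correlated Gaussian features after a change of time. Theorem~\ref{thm:dyn}(a) shows that on the same data, with per-sample normalization, the condition number tends to $1$. Unlike them, we do not give a polynomial width bound for Gaussian initialization. Our quantitative statement uses orthogonal initialization and width $2d$.

\section{Problem Setup}

Let $(X_0,Y_0),\dots,(X_d,Y_d)$ be independent pairs of random variables with values in arbitrary spaces. Put $X=(X_0,\dots,X_d)$ and $Y=(Y_0,\dots,Y_d)$. A positive pair is $(x_A,x_B)=(G_A(X),G_B(Y))$, where $G_A,G_B$ are measurable maps with measurable left inverses. Each factor $i\ge1$ has one leading shared feature. Factor $0$ collects private noise and weakly shared content.

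An \emph{encoder pair} $f=(f_A,f_B)$ consists of measurable maps of $x_A$ and $x_B$ into the unit sphere of $\R^m$. We regard them as functions of $X$ and $Y$. Let $Y'$ be an independent copy of $Y$ and put $Z=\ip{f_A(X)}{f_B(Y')}$. The loss at inverse temperature $\beta>0$ is
\[
\Loss_\beta=-\E\ip{f_A(X)}{f_B(Y)}+\cU_\beta,\qquad
\cU_\beta=\frac1{2\beta}\Big(\E_X\log\E_{Y'}e^{\beta Z}+\E_{Y'}\log\E_Xe^{\beta Z}\Big).
\]
Up to an affine change, this is the symmetric CLIP loss with infinitely many negatives. At $\beta=0$ we take the limit $\cU_0=\ip{\E f_A}{\E f_B}$. Thus $\Loss_0=-\E\ip{f_A}{f_B-\E f_B}$ is the positive-pair loss with a centered target. Centering is needed to exclude constant encoders. It has no effect on linear encoders of symmetric data.

\begin{assumption}\label{ass}
There are constants $\gamma>0$ and $L\ge1$ for which the following hold.
\begin{enumerate}[(i)]
\item For $i\in[d]$, the features $\phi_i=\phi_i(X_i)$ and $\psi_i=\psi_i(Y_i)$ have mean zero, variance one and sub-Gaussian norm at most $L$. They are canonical: $\E[\psi_i\mid X_i]=\rho_i\phi_i$ and $\E[\phi_i\mid Y_i]=\rho_i\psi_i$, where $\rho:=\rho_1\ge\dots\ge\rho_d\ge0$.
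\item We have $\rho^2\le\rho-\gamma$. For $i\ge1$, every function of $X_i$ uncorrelated with $\phi_i$ has correlation at most $\rho-\gamma$ with every function of $Y_i$. For $i=0$, this holds for every function of $X_0$.
\item We have $0\le\beta\le L$ and $b_i:=\beta+\beta_i\ge\gamma$ for all $i\in[d]$, where
\[
\beta_i:=\frac\rho4\,\E(\phi_i^2-\psi_i^2)^2
\]
is the \emph{implicit inverse temperature} of feature $i$.
\end{enumerate}
\end{assumption}

For the training dynamics, we use a Gaussian version of the model of \citet{renli}. Let $x_A=\mathbf A\phi$ and $x_B=\mathbf B\psi$, where the $(\phi_i,\psi_i)$ are independent standard Gaussian pairs with correlations $\rho_i\in[0,1)$ and $\rho>0$. The matrices $\mathbf A,\mathbf B\in\R^{d\times d}$ satisfy $\mathbf A^\top\mathbf A=\mathbf B^\top\mathbf B=\diag(\sigma^2)$, and $\kappa=\sigma_{\max}^2/\sigma_{\min}^2<\infty$ is the condition number. Coordinates with $\rho_i=0$ are private noise. By the Hermite expansion, Assumption~\ref{ass} holds with $\gamma=\rho-\rho^2$, and
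\[
\beta_i=\rho(1-\rho_i^2).
\]

\begin{algo}[Training with positive pairs only]\label{algo}
Let $m\ge2d$, $f_A=W_A^\top x_A/\norm{W_A^\top x_A}$ and $f_B=W_B^\top x_B/\norm{W_B^\top x_B}$, where $W_A,W_B\in\R^{d\times m}$. Initialize so that the $2d$ rows of $W_A$ and $W_B$ are orthonormal. Run gradient flow on $\Loss_0=-\E\ip{f_A}{f_B}$.
\end{algo}

This initialization uses no information about the data. Its Gram matrix is the limit, as $m\to\infty$, of that of the $\mathcal N(0,1/m)$ initialization. We write $K_A=W_A^\top\mathbf A$ and $K_B=W_B^\top\mathbf B$. Throughout, $\norm\cdot$ is the Euclidean or Frobenius norm and $\norm\cdot_q$ is the $L^q$ norm.

\section{Main Results}

We first say what is measured and what the answer will be.

\begin{definition}[Alignment and balance]
The \emph{feature matrices} of an encoder pair are $F_A=\E[f_A\phi^\top]$ and $F_B=\E[f_B\psi^\top]$. We measure alignment by $\norm{F_A-F_B}$. We measure balance by the decreasing list $\spec(\Sigma_A)$ of eigenvalues of $\Sigma_A=\E[f_Af_A^\top]$. These sum to one, and we call $1/\norm{\Sigma_A}^2$ the \emph{effective rank}.
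\end{definition}

\begin{definition}[Water-filling]
Let $\nu$ be the unique number for which
\[
p_i=\frac{(\rho_i-\nu)_+}{\beta+\beta_i}
\]
is a probability vector. Equivalently, $p$ maximizes $\Phi(w)=\sum_i\rho_iw_i-\frac12\sum_ib_iw_i^2$ over probability vectors. Put $\Phi_*=\Phi(p)$, $\eps=\max_ip_i$ and $\delta=\eps^{1/4}$.
\end{definition}

The number $\eps$ is small when many correlations lie close to the largest one. We write $p^\downarrow$ for the decreasing rearrangement of $p$, and pad lists with zeros when comparing them.

\begin{theorem}[Water-filling law]\label{thm:law}
Under Assumption~\ref{ass}, there are $\eps_0,\tau_0,C>0$ depending only on $(\gamma,L)$ such that the following hold whenever $\eps\le\eps_0$ and $m\ge|\{i:p_i>0\}|$. Infima are over all measurable encoder pairs.
\begin{enumerate}[(a)]
\item \textbf{Optimal loss.} We have $|\inf\Loss_\beta+\Phi_*|\le C\delta\norm p^2$. This accuracy is attained by normalizing the vectors $(\sqrt{p_i}\phi_i)_i$ and $(\sqrt{p_i}\psi_i)_i$.
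\item \textbf{Optimal representations.} If $\Loss_\beta(f)\le\inf\Loss_\beta+\tau\norm p^2$ with $0\le\tau\le\tau_0$, then $\E\norm{f_A-F_A\phi}^2\le C\norm p^2$ and
\[
\norm{F_A-F_B}^2+\norm{F_A^\top F_A-\diag(p)}^2+\norm{\spec(\Sigma_A)-p^\downarrow}^2\le C(\tau+\delta)\norm p^2 .
\]
The same holds for modality $B$.
\end{enumerate}
\end{theorem}

So minimizers are aligned and nearly linear in the canonical features, and their spectrum is $p$ up to a relative error $O(\eps^{1/8})$. In particular, their effective rank is $(1+O(\eps^{1/8}))/\norm p^2$. The constants do not depend on $d$, $m$ or the mixing maps. Without negative pairs, the law extends to local minimizers by the averaging argument of \citet{mei}.

\begin{corollary}\label{cor:local}
In the setting of Theorem~\ref{thm:law}, let $\beta=0$ and $m\ge2d^{5/4}$. Every local minimizer of $\Loss_0$ over measurable encoder pairs, in the uniform topology, satisfies part (b) with $\tau=\delta$.
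\end{corollary}

We now turn to training. Let $\Pi_r$ be the projection onto the first $r$ coordinates.

\begin{theorem}[Positive pairs align and balance]\label{thm:dyn}
Run Algorithm~\ref{algo} in the linear Gaussian model, with any condition number $\kappa$. In both cases below, the flow exists for all time.
\begin{enumerate}[(a)]
\item \textbf{Equal correlations.} Suppose $\rho_1=\dots=\rho_r=\rho$ with $r\ge3$, and $\rho_i=0$ for $i>r$. Then
\[
\cE(t):=\frac{\norm{K_A-K_B}^2}{\norm{K_A}^2}+\Big\lVert\frac{K_A^\top K_A}{\norm{K_A}^2}-\frac{\Pi_r}r\Big\rVert^2\longrightarrow0,
\qquad
\int_0^\infty\cE(t)\,\rd t\le\frac{C\kappa d\log(2d)}{\rho(1-\rho^2)},
\]
where $C$ is an absolute constant. The top $r$ eigenvalues of $\Sigma_A$ tend to $1/r$.
\item \textbf{Arbitrary correlations.} Let $p$ be the water-filling vector for $\beta=0$. There are $\eps_0,C>0$ depending only on $\rho$ such that, if $\eps\le\eps_0$, then for all $t\ge C\kappa d^{9/4}\log(2d)$,
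\[
\Loss_0\le\inf\Loss_0+C\delta\norm p^2 .
\]
The infimum is over all measurable encoder pairs, so the conclusions of Theorem~\ref{thm:law}(b) hold with $\tau=C\delta$. Under the $\mathcal N(0,1/m)$ initialization, this remains true with probability tending to one as $m\to\infty$.
\end{enumerate}
\end{theorem}

\section{Training Dynamics and Proof Outline}

\subsection{Where the implicit temperature comes from}

Give feature $i$ the weight $w_i$, so that the outputs before normalization are $u=(\sqrt{w_i}\phi_i)_i$ and $v=(\sqrt{w_i}\psi_i)_i$. If the weights are small and sit on features with $\rho_i\approx\rho$, a Taylor expansion gives
\[
\E\frac{\ip uv}{\norm u\norm v}\approx\sum_i\rho_iw_i-\frac\rho8\,\E\big(\norm u^2-\norm v^2\big)^2
=\sum_i\rho_iw_i-\frac12\sum_i\beta_iw_i^2 .
\]
The cosine is reduced when the two outputs are divided by different numbers. Spreading the weight over many independent features makes the two norms agree. The negative pairs contribute $\cU_\beta\approx\frac\beta2\sum_iw_i^2$, which has the same form.

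\subsection{Arbitrary encoders}

The harder step is to show that no nonlinear encoder can avoid this cost. Write $f_A=F_A\phi+e_A$, and similarly for $B$. The residual $e=(e_A,e_B)$ is costly because it is less correlated across modalities. It cannot be zero, since it must cancel the fluctuations of $\norm{F_A\phi}$ to keep $f_A$ on the sphere.

To quantify this, we test the identity $\norm{f_A}^2=1$ against the function
\[
h_A=\tfrac12\,\E[\phi^\top P\phi-\psi^\top P\psi\mid X],
\]
where $P$ is a small symmetric matrix, and complete the square in $e$. For the negative pairs, we tilt the product measure by $1+\beta\phi^\top P\psi$ with the same $P$. Both steps give lower bounds that are linear in the Gram matrix $M\approx F_A^\top F_A$. The choice $P=\diag(p)$ gives the optimal loss. Moving $P$ from $\diag(p)$ toward $M$ shows that the loss grows with the distance between them. See Appendix~\ref{app:law}.

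\subsection{The training dynamics}

On ill-conditioned data, training may start near rank one, where no Taylor expansion is available. We use an exact formula instead. Let $w_i$ be the squared norm of column $i$ of $K_A$. If $K_A=K_B$ has orthogonal columns and all correlations equal $\rho$, Lemmas~\ref{lem:reduce} and~\ref{lem:identity} give
\[
\frac{\rd}{\rd t}w_i=2\rho(1-\rho^2)\,\sigma_i^2\sum_j\theta_{ij}\,w_iw_j(w_j-w_i),\qquad\theta_{ij}=\theta_{ji}>0 .
\]
Thus the largest weight shrinks and the smallest grows, at every effective rank. \citet{renli} found this behavior in their second stage, where it is caused by the negative pairs.

In general, we track a weighted sum of the logarithms of the aligned parts of the columns. This is the usual Lyapunov function for replicator equations \citep{hofbauer}. It is bounded above, and we show that it increases at a definite rate until the loss is nearly optimal. See Appendix~\ref{app:dyn}.

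\section{Examples}

\paragraph{Evenly spaced correlations}
Take Gaussian latents with $\rho_i=\rho-(i-1)h$ for $i\le\rho/h$, and let $h\to0$. The profile $p$ is asymptotically triangular, so every minimizer has effective rank
\[
(1+o(1))\,\frac34\sqrt{\frac{2\big(\beta+\rho(1-\rho^2)\big)}h}.
\]
At a fixed temperature, negative pairs change the rank by a constant factor. Suppose instead that we only require $\E\norm{f_A}^2=\E\norm{f_B}^2=1$. Then Lemma~\ref{lem:form} shows that every minimizer of $\Loss_0$ has rank one. The growing rank at $\beta=0$ therefore comes from per-sample normalization, and centering alone does not produce it.

\paragraph{Equal correlations}
If all $\rho_i$ are equal, then $p_i\propto1/(\beta+\beta_i)$. Positive pairs favor the features whose magnitude the modalities agree on. Negative pairs weaken this preference.

\paragraph{Binary features}
If $\phi_i,\psi_i\in\{\pm1\}$, then $\beta_i=0$. For any unit vector $a$, the rank-one pair $(\phi_1a,\psi_1a)$ attains the smallest possible value $\Loss_0=-\rho$. Here negative pairs are needed, as \citet{renli} concluded, and the condition $b_i\ge\gamma$ cannot simply be dropped.

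\section{Conclusion and Discussion}

With per-sample normalization, alignment and balance are not the work of separate terms of the loss. In the linear Gaussian model, positive pairs remove the effect of unequal feature \emph{scales} by themselves. Negative pairs admit features with weaker \emph{correlations}, and they even out features with different $\beta_i$. For the retained Gaussian features, $\beta_i\approx\rho(1-\rho^2)<0.39$. This is comparable to the values $\beta\le1$ in the theory of \citet{renli}, but much smaller than the values used in practice. Our results therefore do not suggest that CLIP would do as well without negative pairs.

The results have limits. The law assumes independent factors, infinitely many negatives, a bounded $\beta$ and a small $\eps$, and we have not optimized its error exponent. The convergence theorem concerns population gradient flow, Gaussian data and equal scales in the two modalities. A polynomial width bound for Gaussian initialization remains open.

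\newpage
\appendix

\section{The Water-Filling Law}\label{app:law}

In this section, $c$, $C$ and the constants in $O(\cdot)$ depend only on $(\gamma,L)$, and $\eps$ is small in terms of them. We put $R=\diag(\rho_i)$, $P_*=\diag(p)$ and $\psi'=\psi(Y')$. The definitions give
\begin{equation}\label{eq:basic}
\gamma\le b_i\le C,\qquad 0\le\rho-\nu=b_1p_1\le C\eps,\qquad\norm p^2\le\eps=\delta^4,\qquad\Phi_*=\nu+\tfrac12\textstyle\sum_ib_ip_i^2 .
\end{equation}

\subsection{Preliminaries}

Let $Tg=\E[g(Y)\mid X]$ and $\tilde Tg=Tg-\E g$. On pairs of square-integrable $\R^m$-valued functions, define
\[
Hf=(\rho f_A-\tilde Tf_B,\ \rho f_B-\tilde T^*f_A),\qquad\cD(f)=\tfrac12\ip f{Hf}.
\]
For an encoder pair we have
\begin{equation}\label{eq:split}
\Loss_\beta=-\rho+\cD(f)+(\cU_\beta-\cU_0),\qquad\cU_\beta\ge\cU_0,
\end{equation}
where the inequality is Jensen's. Let $\cV$ be the space of pairs of the form $(F_A\phi,F_B\psi)$.

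\begin{lemma}\label{lem:form}
The self-adjoint operator $H$ preserves $\cV$ and $\cV^\perp$. For $e\in\cV^\perp$ we have $\cD(e)\ge\frac\gamma2\norm e_2^2$. If $S=(F_A+F_B)/2$ and $N=(F_A-F_B)/2$ have columns $S_i$ and $N_i$, then
\[
\cD(F_A\phi,F_B\psi)=\sum_i(\rho-\rho_i)\norm{S_i}^2+\sum_i(\rho+\rho_i)\norm{N_i}^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:B}
For symmetric matrices $P$ and $M$, define
\[
\cB_0(P,M)=\frac\rho4\,\E\big[(\phi^\top P\phi-\psi^\top P\psi)(\phi^\top M\phi-\psi^\top M\psi)\big],\qquad\cB(P,M)=\cB_0(P,M)+\beta\ip PM .
\]
Then $\cB(P,P)\ge\gamma\norm P^2$ and $\cB(P_*,M)=\sum_ib_ip_iM_{ii}$.
\end{lemma}

We use the next lemma, together with H\"older's inequality, without further mention.

\begin{lemma}\label{lem:mom}
Let $q\le12$. For all matrices $F,P$ and vectors $w$,
\[
\norm{\phi^\top P\phi-\tr P}_q+\norm{\phi^\top P\psi'}_q\le C\norm P,\quad
\norm{F\phi}_q\le C\norm F,\quad
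\Big\lVert\sum_iw_i(\phi_i\psi_i-\rho_i)\Big\rVert_q\le C\norm w .
\]
The same holds with the modalities exchanged.
\end{lemma}

\subsubsection*{Omitted proofs of this subsection}

\begin{proof}[Proof of Lemma~\ref{lem:form}]
This is the usual tensorization of maximal correlation. Split the functions of factor $i$ into constants, multiples of its feature (absent for $i=0$), and the rest. The conditional expectation for this factor is block diagonal, with block norms $1$, $\rho_i$ and at most $\rho-\gamma$. By independence, $T$ is the tensor product of these operators. Apart from the constants and the single features, each of its blocks has norm at most $\max(\rho-\gamma,\rho^2)=\rho-\gamma$. Also $\tilde T$ vanishes on constants. This gives the first two claims. The last follows from $T\psi_i=\rho_i\phi_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:B}]
The variables $\phi_i^2-\psi_i^2$ and $\phi_i\phi_j-\psi_i\psi_j$ ($i<j$) are pairwise orthogonal. The latter have second moment $2-2\rho_i\rho_j$. Hence
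\[
\cB(P,M)=\sum_ib_iP_{ii}M_{ii}+\sum_{i\ne j}\big(\beta+\rho(1-\rho_i\rho_j)\big)P_{ij}M_{ij}.
\]
Finally, $\rho(1-\rho_i\rho_j)\ge\rho-\rho^2\ge\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
The Hanson--Wright inequality \citep{rv} states that a vector $z$ with independent centered coordinates of sub-Gaussian norm at most $L$ satisfies
\[
\Pr\big(|z^\top Pz-\E z^\top Pz|>s\big)\le2\exp\big(-c\min(s^2/\norm P^2,\ s/\norm P_{\rm op})\big).
\]
Integrating this for $z=\phi$ and $z=(\phi,\psi')$ gives the first bound. The case $P=F^\top F$ gives the second. The third is Bernstein's inequality for independent sub-exponential variables.
\end{proof}

\subsection{The upper bound}

For a probability vector $w$, let $f^w$ be the pair obtained by normalizing $(\sqrt{w_i}\phi_i)_i$ and $(\sqrt{w_i}\psi_i)_i$. A zero vector is sent to a fixed unit vector.

\begin{lemma}\label{lem:expand}
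For every probability vector $w$,
\[
\E\ip{f_A^w}{f_B^w}=\sum_i\rho_iw_i-\frac12\sum_i\beta_iw_i^2+O\Big(\norm w^3+\sum_i(\rho-\rho_i)\,w_i\,(w_i+\norm w^2)\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:upper}
We have $\Loss_\beta(f^p)\le-\Phi_*+C\sqrt\eps\norm p^2$.
\end{lemma}

\subsubsection*{Omitted proofs of this subsection}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Call the unnormalized vectors $u$ and $v$. Write $\norm u^2=1+\xi$, $\norm v^2=1+\zeta$ and $\ip uv=\mu+\chi$, where $\mu=\sum_i\rho_iw_i$. The variables $\xi,\zeta,\chi$ are centered. With $\varrho=|\xi|+|\zeta|+|\chi|$, we have
\[
\ip{f_A^w}{f_B^w}=\mu+\chi-\frac{(\mu+\chi)(\xi+\zeta)}2+\frac\mu8(3\xi^2+3\zeta^2+2\xi\zeta)+O(\varrho^3).
\]
For $\varrho\le1/2$ this is Taylor's theorem. For $\varrho>1/2$ it holds because the left side is bounded by one. Moreover, $\E\varrho^3\le C\norm w^3$.

Since the features are canonical, $\E\chi\xi=\sum_i\rho_iw_i^2\Var(\phi_i^2)$, and similarly for $\E\chi\zeta$. Replace $\rho_i$ and $\mu$ by $\rho$ in the quadratic terms. This costs the stated error, and leaves
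\[
-\frac\rho2\E(\xi^2+\zeta^2)+\frac\rho8\E(3\xi^2+3\zeta^2+2\xi\zeta)=-\frac\rho8\E(\xi-\zeta)^2=-\frac12\sum_i\beta_iw_i^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Use the same notation with $w=p$, and use primes for functions of $Y'$. On the support of $p$ we have $\rho-\rho_i\le C\eps$. So the error in Lemma~\ref{lem:expand} is $O(\sqrt\eps\norm p^2)$. Jensen's inequality and $|Z|\le1$ give
\[
\cU_\beta\le\E Z+\tfrac\beta2\E Z^2+C\E|Z|^3 .
\]
For all $\xi\ge-1$ we have $\norm{f_A^p-(1-\xi/2)u}\le C\xi^2$. Also $\norm{\E\xi u}^2=\sum_ip_i^3(\E\phi_i^3)^2\le C\eps\norm p^2$. Hence $\norm{\E f_A^p}\le C\sqrt\eps\norm p$. The same holds for $B$, so $|\E Z|\le C\eps\norm p^2$.

Put $Z_0=\phi^\top P_*\psi'$. Considering separately the event $|\xi|,|\zeta'|\le1/2$ and its complement, we get
\[
|Z-Z_0|\le C|Z_0|(|\xi|+|\zeta'|)+4(1+|Z_0|)(\xi^2+\zeta'^2).
\]
Thus $\norm{Z-Z_0}_3\le C\norm p^2$. Since $\E Z_0^2=\norm p^2$ and $\norm{Z_0}_3\le C\norm p$, we obtain $\cU_\beta\le\frac\beta2\norm p^2+C\sqrt\eps\norm p^2$.
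\end{proof}

\subsection{The lower bound}

Fix an encoder pair with feature matrices $F_A,F_B$, and let $S,N$ be as in Lemma~\ref{lem:form}. Put
\[
u=F_A\phi,\quad v=F_B\psi,\quad e=f-(u,v)\in\cV^\perp,\quad M=S^\top S,\quad\Delta=\norm{M-P_*}.
\]
Since the outputs have unit norm, $\norm{F_A},\norm{F_B}\le1$ and
\begin{equation}\label{eq:trace}
\tr M=1-\norm N^2-\tfrac12\norm e_2^2 .
\end{equation}
The first lemma handles the negative pairs. The second is its counterpart for the sphere constraint.

\begin{lemma}\label{lem:neg}
For every symmetric $P$,
\[
\cU_\beta-\cU_0\ge\beta\ip P{M-N^\top N}-\tfrac\beta2\norm P^2-C\norm P^3 .
\]
\end{lemma}

\begin{lemma}\label{lem:sphere}
Suppose $\cD(f)\le(1+b_1)\eps$, and let $P$ be symmetric with $\norm P\le2\norm p$. There is $k\in\cV^\perp$ with $\norm k_2\le C\norm p$ such that
\[
\cD(e)\ge\tfrac\gamma2\norm{e+k}_2^2+\cB_0(P,M)-\tfrac12\cB_0(P,P)-C\delta\big(\norm p^2+\norm p\Delta+\norm N^2+\norm e_2^2\big).
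\]
\end{lemma}

\subsubsection*{Omitted proofs of this subsection}

\begin{proof}[Proof of Lemma~\ref{lem:neg}]
We may assume $\beta>0$. Let $h_0=\beta\phi^\top P\psi'$, let $h_1$ be $h_0$ clipped to $[-\frac14,\frac14]$, and let $h=h_1-\E_{Y'}h_1$. Then $|h|\le1/2$, and $1+h$ is a probability density in $Y'$ for each $X$. Since $\E_{Y'}h_0=0$,
\[
\E|h-h_0|+\E|h|^3\le C\E|h_0|^3\le C\beta^3\norm P^3,\qquad\E h^2\le\E h_0^2=\beta^2\norm P^2 .
\]
The Gibbs variational principle gives
\[
\E_X\log\E_{Y'}e^{\beta Z}\ge\beta\,\E[(1+h)Z]-\E[(1+h)\log(1+h)].
\]
For the last term, use $(1+h)\log(1+h)\le h+h^2/2+|h|^3$. For the first, use $|Z|\le1$, $\E Z=\cU_0$ and
\[
\E[h_0Z]=\beta\ip P{F_A^\top F_B}=\beta\ip P{M-N^\top N}.
\]
Divide by $\beta$. The other half of $\cU_\beta$ is treated in the same way.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
Put $\vartheta=\sqrt{\eps+\Delta}$. By Lemma~\ref{lem:form} and the hypothesis,
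\[
\norm N^2+\norm e_2^2+\norm{\rho F_A-F_BR}^2+\norm{\rho F_B-F_AR}^2\le C\eps .
\]
Here we used that column $i$ of the last two matrices is $(\rho-\rho_i)S_i\pm(\rho+\rho_i)N_i$. As $\norm S_{\rm op}^2\le\eps+\Delta$, the operator norms of $S$, $F_A$ and $F_B$ are at most $C\vartheta$. Define
\[
\xi=\phi^\top P\phi-\tr P,\quad\zeta=\psi^\top P\psi-\tr P,\quad h_A=\tfrac12(\xi-T\zeta),\quad h_B=\tfrac12(\zeta-T^*\xi).
\]
These variables are centered and have $L^{12}$ norms $O(\norm p)$. Let $k^0=\frac12(\xi u,\zeta v)$, and let $k$ be its projection onto $\cV^\perp$. Then $\norm k_2\le\norm{k^0}_2\le C\norm p$. By Lemma~\ref{lem:form}, $\ip e{Hk}=\ip e{Hk^0}$ and $\cD(k)\le\cD(k^0)$. Expanding $\cD(e+k)$ therefore gives
\begin{equation}\label{eq:square}
\cD(e)\ge\tfrac\gamma2\norm{e+k}_2^2-\ip e{Hk^0}-\cD(k^0).
\end{equation}

\emph{Step 1: the action of $H$.} We claim that
\begin{equation}\label{eq:Hk}
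\norm{Hk^0-\rho(h_Au,h_Bv)}_2\le C\norm p\vartheta .
\end{equation}
Indeed,
\[
\tilde T(\zeta v)-\rho(T\zeta)u=(T\zeta)(F_BR-\rho F_A)\phi+F_B\Cov(\psi,\zeta\mid X)-F_B\E[\zeta\psi].
\]
The first term has $L^2$ norm at most $C\norm p\sqrt\eps$. By Bessel's inequality, $\norm{\E[\zeta\psi]}\le C\norm p$. Given $X$, the variables $\tilde\psi_i=\psi_i-\rho_i\phi_i$ are independent and centered. Hence
\[
\Cov(\psi_i,\zeta\mid X)=2(PR\phi)_i\,\E[\tilde\psi_i^2\mid X]+P_{ii}\,\E[\tilde\psi_i^3\mid X].
\]
The second moment of this expression is at most $C\sum_jP_{ij}^2$. Summing over $i$ gives $\norm{\Cov(\psi,\zeta\mid X)}_2\le C\norm p$. Since $\norm{F_B}_{\rm op}\le C\vartheta$, this proves the first component of \eqref{eq:Hk}. The second is symmetric.

\emph{Step 2: the sphere constraint.} Multiply $1=\norm u^2+2\ip u{e_A}+\norm{e_A}^2$ by $h_A$ and take expectations:
\[
-\E[h_A\ip u{e_A}]=\tfrac12\E[h_A\norm u^2]+\tfrac12\E[h_A\norm{e_A}^2].
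\]
From $|h_A|\le\delta+h_A^4/\delta^3$, $\norm{e_A}\le1+\norm u$ and $\norm p^2\le\delta^4$, we get
\[
\big|\E[h_A\norm{e_A}^2]\big|\le\delta\norm{e_A}_2^2+C\norm p^4/\delta^3\le\delta\norm{e_A}_2^2+C\delta\norm p^2 .
\]
Next, $F_A^\top F_A-M=S^\top N+N^\top F_A$ has norm at most $C\vartheta\norm N$. As $h_A$ is centered,
\[
\E[h_A\norm u^2]=\tfrac12\E[(\xi-\zeta)\,\phi^\top M\phi]+O(\norm p\vartheta\norm N).
\]
Adding the corresponding estimates for $B$ and using \eqref{eq:Hk}, we obtain
\begin{equation}\label{eq:cross}
-\ip e{Hk^0}\ge\cB_0(P,M)-C\norm p\vartheta(\norm e_2+\norm N)-C\delta(\norm e_2^2+\norm p^2).
\end{equation}

\emph{Step 3: the quadratic term.} We have $\big\lVert\norm u^2-1\big\rVert_2\le\norm{e_A}_2^2+C\norm{F_A^\top F_A}\le C\vartheta$, and likewise for $v$. So \eqref{eq:Hk} gives
\begin{equation}\label{eq:quad}
\cD(k^0)=\frac\rho4\,\E[\xi h_A+\zeta h_B]+O(\norm p^2\vartheta)=\tfrac12\cB_0(P,P)+O(\norm p^2\vartheta).
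\end{equation}

Insert \eqref{eq:cross} and \eqref{eq:quad} into \eqref{eq:square}. Each remaining error has the form $\norm p\vartheta y$ with $y\in\{\norm e_2,\norm N,\norm p\}$. Since $\norm p\le\delta^2$,
\[
\norm p\vartheta y\le\delta y^2+\norm p^2(\eps+\Delta)/\delta\le\delta\big(y^2+\norm p^2+\norm p\Delta\big).\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
We show that for every encoder pair there is $k$ with $\norm k_2\le C\norm p$ and
\begin{equation}\label{eq:key}
\Loss_\beta+\Phi_*\ge c\min\big\{\norm p^2,\ \Delta^2+\norm N^2+\norm{e+k}_2^2\big\}-C\delta\norm p^2 .
\end{equation}
If $\cD(f)>(1+b_1)\eps$, then \eqref{eq:basic} and \eqref{eq:split} give $\Loss_\beta+\Phi_*\ge\eps\ge\norm p^2$, and we take $k=0$.

Otherwise, set
\[
\lambda=\min(1,\norm p/\Delta),\qquad P=P_*+\lambda(M-P_*),
\]
so that $\norm P\le2\norm p$. We have $\rho-\rho_i\ge(\rho-\nu)-b_ip_i$. Lemma~\ref{lem:form}, Lemma~\ref{lem:B} and \eqref{eq:trace} thus give
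\[
\cD(u,v)\ge\rho-\nu-\cB(P_*,M)+\rho\norm N^2-C\eps(\norm N^2+\norm e_2^2).
\]
Since $\cD(f)=\cD(u,v)+\cD(e)$, we may add Lemmas~\ref{lem:neg} and~\ref{lem:sphere} and use \eqref{eq:split}:
\begin{align*}
\Loss_\beta\ge{}&-\nu+\cB(P-P_*,M)-\tfrac12\cB(P,P)+\rho\norm N^2+\tfrac\gamma2\norm{e+k}_2^2\\
&-C\delta\big(\norm p^2+\norm p\Delta+\norm N^2+\norm e_2^2\big).
\end{align*}
By the choice of $P$, the first three terms equal
\[
-\Phi_*+\Big(\lambda-\frac{\lambda^2}2\Big)\cB(M-P_*,M-P_*)\ge-\Phi_*+\frac\gamma2\min(\Delta^2,\norm p\Delta).
\]
Moreover, $\norm p\Delta\le\norm p^2+\min(\Delta^2,\norm p\Delta)$ and $\norm e_2^2\le2\norm{e+k}_2^2+C\norm p^2$. For small $\delta$, all errors other than $C\delta\norm p^2$ are absorbed by the positive terms. This proves \eqref{eq:key}.

Part (a) follows from \eqref{eq:key} and Lemma~\ref{lem:upper}. For part (b), take $\tau_0$ and $\eps_0$ small enough that the minimum in \eqref{eq:key} cannot be $\norm p^2$. Then
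\[
\Delta^2+\norm N^2+\norm{e+k}_2^2\le C(\tau+\delta)\norm p^2 .
\]
This gives $\norm e_2^2\le C\norm p^2$. It also bounds $\norm{F_A-F_B}=2\norm N$ and $\norm{F_A^\top F_A-P_*}\le\Delta+2\norm N$. Finally, $\Sigma_A=F_AF_A^\top+\E[e_Ae_A^\top]$, and the last matrix has norm at most $\norm e_2^2$. The Hoffman--Wielandt inequality gives
\[
\norm{\spec(\Sigma_A)-p^\downarrow}\le\norm{F_A^\top F_A-P_*}+C\norm p^2 .
\]
Since $\norm p^2\le\delta$, part (b) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Write $\Cov(f_A,f_B)=\E\ip{f_A}{f_B-\E f_B}$, also for matrix-valued functions. Let $g$ be any encoder pair, and put $Q_A=I-f_Af_A^\top$ and $Q_B=I-f_Bf_B^\top$. For a basis vector $a$ and a coordinate $j$, perturb $f_A$ by $s\,g_{A,j}Q_Aa$ and $f_B$ by $s\,g_{B,j}Q_Ba$, and renormalize. At a local minimizer, the coefficient of $s^2$ in the covariance is nonpositive. Summing over $a$ and $j$ gives
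\[
\sum_j\Cov(g_{A,j}Q_A,\ g_{B,j}Q_B)\le(m-1)\Cov(f_A,f_B).
\]
Each $Q$ is $(1-1/m)I$ plus a traceless matrix of squared norm $1-1/m$. So the left side is at least $\frac{(m-1)^2}m\Cov(g_A,g_B)-\frac{m-1}m$. Hence $\Loss_0(f)\le\inf\Loss_0+2/m$. Finally, $\delta\norm p^2\ge d^{-5/4}\ge2/m$, and we may assume $\eps_0^{1/4}\le\tau_0$.
\end{proof}

\section{Training with Positive Pairs}\label{app:dyn}

In this section $\beta=0$, the data are Gaussian, and $d\ge3$. We write $\eta_i=1-\rho_i^2$, so that $b_i=\rho\eta_i$, and we put $b=b_1$. From now on $u=K_A\phi$, $v=K_B\psi$ and $J=-\Loss_0$.

\subsection{Gradient calculation}

The function $J$ is smooth when $K_A$ and $K_B$ have full column rank. The first lemma holds as long as this is the case. We check in Section~\ref{sec:final} that it is the case for all time.

\begin{lemma}\label{lem:reduce}
Along Algorithm~\ref{algo}, we have $K_A^\top K_A=K_B^\top K_B=\diag(w)$ and $K_A^\top K_B=\diag(\hat w)$. Here $|\hat w_i|\le w_i$ and $\sum_iw_i/\sigma_i^2=d$. The aligned parts $U_i=(w_i+\hat w_i)/2$ start at $\sigma_i^2/2$ and satisfy
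\[
\frac{\rd}{\rd t}U_i=2\sigma_i^2(g_i-\ell_i)U_i,\qquad
g_i=\E\frac{\phi_i\psi_i}{\norm u\norm v},\qquad
\ell_i=\E\frac{\ip{f_A}{f_B}\,\phi_i^2}{\norm u^2}.
\]
Moreover, $|g_i|,|\ell_i|\le1/w_{(3)}$, where $w_{(3)}$ is the third largest weight.
\end{lemma}

For $s_1,s_2>0$, define
\[
D_j=1+(s_1+s_2)w_j+\eta_js_1s_2w_j^2,\qquad
\rd\omega=\frac{\rd s_1\,\rd s_2}{2\pi\sqrt{s_1s_2}}\prod_jD_j^{-1/2},
\]
and let $D_j'=\partial D_j/\partial w_j$. The interaction coefficients are
\[
\alpha_{ij}=\int\frac{s_1+s_2}{2D_iD_j}\,\rd\omega,\qquad\theta_{ij}=\int\frac{s_1s_2}{D_iD_j}\,\rd\omega .
\]

\begin{lemma}[Pairwise form of the gradient]\label{lem:identity}
We have $g_i=\rho_i\int D_i^{-1}\rd\omega$ and $J=\sum_i\hat w_ig_i$. Furthermore,
\[
g_i-\ell_i\ge\sum_j\alpha_{ij}\big[(\rho_i-\rho_j)w_j+\rho_j(w_j-\hat w_j)\big]+\sum_j\theta_{ij}\,w_j\,(\rho_i\eta_jw_j-\rho_j\eta_iw_i),
\]
with equality when $\hat w=w$.
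\end{lemma}

\subsubsection*{Omitted proofs of this subsection}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
The reduction to diagonal Gram matrices follows \citet{renli}. The flow is
\[
\frac{\rd}{\rd t}K_A=\E\Big[\Big(\frac v{\norm u\norm v}-\frac{\ip{f_A}{f_B}\,u}{\norm u^2}\Big)\phi^\top\Big]\diag(\sigma^2),
\]
and symmetrically for $K_B$. It induces a closed smooth equation for the three Gram matrices.

Suppose these have the stated form, as they do initially. Flipping the signs of $\phi_i$ and $\psi_i$ together preserves the data law, $\norm u$, $\norm v$ and $\ip uv$. Hence all off-diagonal expectations vanish. Exchanging $\phi$ and $\psi$ shows that both modalities have the same $\ell_i$. So
\[
\frac{\rd}{\rd t}[K_A]_i=\sigma_i^2\big(g_i[K_B]_i-\ell_i[K_A]_i\big),\qquad
\frac{\rd}{\rd t}[K_B]_i=\sigma_i^2\big(g_i[K_A]_i-\ell_i[K_B]_i\big).
\]
By uniqueness, the stated form is preserved. The equation for $U_i=\norm{[K_A+K_B]_i}^2/4$ follows. Scale invariance of $J$ conserves $\norm{W_A}^2=\sum_iw_i/\sigma_i^2$. Finally, $|g_i|,|\ell_i|\le\E[\phi_i^2/\norm u^2]$, and $\E[\phi_i^2/(\phi_1^2+\phi_2^2+\phi_3^2)]\le1$ for every $i$.
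\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Use $\norm u^{-1}=(2\pi)^{-1/2}\int_0^\infty s^{-1/2}e^{-s\norm u^2/2}\,\rd s$, and likewise for $v$. The weight $\exp(-w_j(s_1\phi_j^2+s_2\psi_j^2)/2)$ has mean $D_j^{-1/2}$. Under the corresponding tilted Gaussian law,
\begin{equation}\label{eq:tilt}
\E[\phi_j\psi_j]=\frac{\rho_j}{D_j},\qquad\E[\phi_j^2]=\frac{1+\eta_js_2w_j}{D_j},\qquad\E[\psi_j^2]=\frac{1+\eta_js_1w_j}{D_j}.
\end{equation}
This gives the formula for $g_i$. The formula for $J$ follows from $\ip uv=\sum_i\hat w_i\phi_i\psi_i$.

We may differentiate under the integral because $0\le D_j'/D_j\le2/w_j$. The function $g_i$ is homogeneous of degree $-1$ in $w$, so $g_i=-\sum_jw_j\,\partial g_i/\partial w_j$. Also $\ell_i=-\partial J/\partial w_i$ at fixed $\hat w$. Therefore
\[
g_i=\int\frac{\rho_i}{D_i}\Big(\frac12\sum_j\frac{w_jD_j'}{D_j}+\frac{w_iD_i'}{D_i}\Big)\rd\omega,\qquad
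\ell_i=\int\frac{D_i'}{D_i}\Big(\frac12\sum_j\frac{\rho_j\hat w_j}{D_j}+\frac{\rho_i\hat w_i}{D_i}\Big)\rd\omega .
\]
Subtracting, we find
\[
g_i-\ell_i=\sum_j\int\frac{w_j(\rho_iD_j'-\rho_jD_i')+\rho_j(w_j-\hat w_j)D_i'}{2D_iD_j}\,\rd\omega+\rho_i(w_i-\hat w_i)\int\frac{D_i'}{D_i^2}\,\rd\omega .
\]
Now substitute $D_j'=s_1+s_2+2\eta_js_1s_2w_j$. The terms omitted from the statement are nonnegative and vanish when $\hat w=w$.
\end{proof}

\subsection{Estimating the rate of progress}

In this subsection we rescale $(w,\hat w)$ so that $\sum_jw_j=1$, and we estimate
\[
\Gamma=\sum_ip_i(g_i-\ell_i).
\]
Let $w_{\max}=\max_jw_j$, let $\Omega$ be the total mass of $\omega$, and let $G=\sum_jw_jD_j'/D_j$.

\begin{lemma}\label{lem:coef}
The following hold with absolute constants.
\begin{enumerate}[(a)]
\item We always have $\alpha_{ij},\theta_{ij}\ge c$. If $w_{\max}\le1/12$, then $\alpha_{ij}$, $\theta_{ij}$ and $\Omega$ are all $1+O(w_{\max})$.
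\item We have $1\le\Omega<\infty$ and $\int(G+G^2)\,\rd\omega\le10\Omega$. The set $\{s_1,s_2\ge10^{-4},\ G\le10\}$ has $\omega$-measure at least $\Omega/2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:drift}
\leavevmode
\begin{enumerate}[(a)]
\item In the setting of Theorem~\ref{thm:dyn}(a), we have $\Gamma\ge c\rho(1-\rho^2)\cE$ for an absolute $c>0$.
\item In the setting of Theorem~\ref{thm:dyn}(b), we always have $\Gamma\ge-1$. If $J\le\Phi_*-\delta\norm p^2$, then $\Gamma\ge c\delta\norm p^2$, where $c>0$ depends only on $\rho$.
\end{enumerate}
\end{lemma}

\subsubsection*{Omitted proofs of this subsection}

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
(a) Put $s_1=\lambda\cos^2\varphi$ and $s_2=\lambda\sin^2\varphi$. The measure $(2\pi\sqrt{s_1s_2})^{-1}\rd s_1\rd s_2$ becomes $\frac12\rd\lambda$ times the uniform law of $\varphi\in(0,\pi/2)$. The average of $s_1s_2$ over $\varphi$ is $\lambda^2/8$. Bernoulli's inequality gives $(1+\lambda w_{\max})^{w_j/w_{\max}}\le D_j\le e^{\lambda w_j}$. Hence
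\[
e^{-\lambda(1/2+2w_{\max})}\le\frac1{D_iD_j}\prod_kD_k^{-1/2}\le\prod_kD_k^{-1/2}\le(1+\lambda w_{\max})^{-1/(2w_{\max})}.
\]
Integrate against $\frac12\lambda^n\rd\lambda/(2^nn!)$. For $n=0,1,2$ respectively, this shows that $\Omega$, $\alpha_{ij}$ and $\theta_{ij}$ are at least $(1+4w_{\max})^{-n-1}$. When $w_{\max}\le1/12$, they are at most $\prod_{k=1}^{n+1}(1-2kw_{\max})^{-1}$.

(b) We have $\Omega=\E[1/(\norm u\norm v)]$. This is finite because $d\ge3$, and at least one by Jensen's inequality. Consider the probability law on $(s_1,s_2,\phi,\psi)$ with density
\[
\frac1{2\pi\Omega\sqrt{s_1s_2}}\exp\Big(-\frac{s_1\norm u^2+s_2\norm v^2}2\Big)
\]
with respect to $\rd s_1\rd s_2$ and the data law. Under it, $(s_1,s_2)$ has law $\omega/\Omega$, while $s_1\norm u^2$ and $s_2\norm v^2$ are independent $\chi_1^2$ variables. By \eqref{eq:tilt}, $G$ is the conditional expectation of their sum given $(s_1,s_2)$. So $\E G=2$ and $\E G^2\le8$.

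The variances in \eqref{eq:tilt} are at most one, so $\E\norm u^2\le1$. Therefore
\[
\Pr(s_1<10^{-4})\le\Pr(\chi_1^2<10^{-2})+\Pr(\norm u^2>100)\le0.09 .
\]
The same holds for $s_2$, and $\Pr(G>10)\le0.2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
(a) Here $p_i=1/r$ for $i\le r$ and $p_i=0$ otherwise. Average Lemma~\ref{lem:identity} over $i\le r$. By the symmetry of $\theta_{ij}$ and Lemma~\ref{lem:coef}(a),
\[
\Gamma\ge\frac{cb}r\sum_{i<j\le r}(w_i-w_j)^2+c\rho\sum_{j\le r}(w_j-\hat w_j)+c\rho\,w_{\rm out},\qquad w_{\rm out}:=\sum_{j>r}w_j .
\]
On the other hand,
\[
\cE=2\sum_j(w_j-\hat w_j)+\frac1r\sum_{i<j\le r}(w_i-w_j)^2+\frac{w_{\rm out}^2}r+\sum_{j>r}w_j^2 .
\]
The claim follows from $w_j-\hat w_j\le2w_j$ and $b\le\rho$.

(b) Constants now depend on $\rho$. If $p_i>0$, then $\rho_i\ge\rho-C\eps$, and so $b\le b_i\le(1+C\eps)b$. For such $i$ and every $j$,
\[
\rho_i-\rho_j=b_ip_i-b_jp_j+(\nu-\rho_j)_+,\qquad\rho_i\eta_j\ge(1-C\eps)b,\qquad\rho_j\eta_i\le(1+C\eps)b .
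\]
Put $\Lambda_j=(\nu-\rho_j)_+w_j+\rho_j(w_j-\hat w_j)\ge0$ and $\Lambda=\sum_j\Lambda_j$. Lemma~\ref{lem:identity} gives
\begin{equation}\label{eq:Gamma}
\begin{aligned}
\Gamma\ge{}&\sum_{i,j}p_i\alpha_{ij}\Big[\Lambda_j+bw_j\big(p_i-(1+C\eps)p_j\big)\Big]\\
&+b\sum_{i,j}p_iw_j\theta_{ij}\big[(1-C\eps)w_j-(1+C\eps)w_i\big].
\end{aligned}
\end{equation}
We consider two cases, separated by a constant $C_0$ chosen in the first.

\emph{Case 1: $\norm w^2\ge C_0\eps$.} Let $V=\sum_jw_j/D_j$. Then $(s_1+s_2)V\le G$ and $s_1s_2V^2\le G^2/4$. Since $\max_ip_i=\eps$, the negative terms in \eqref{eq:Gamma} have total size at most
\[
2b\eps\int\Big(\frac{(s_1+s_2)V}2+s_1s_2V^2\Big)\rd\omega\le10b\eps\Omega .
\]
On the set in Lemma~\ref{lem:coef}(b), we have
\[
\sum_i\frac{p_i}{D_i}\ge1-\eps\sum_i\Big(1-\frac1{D_i}\Big)\ge1-\eps G\ge\frac12,\qquad
\frac{s_1s_2}{D_j}\ge\frac{s_1s_2}{(1+s_1)(1+s_2)}\ge c .
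\]
Hence $\sum_{i,j}p_iw_j^2\theta_{ij}\ge c\Omega\norm w^2$. For a sufficiently large $C_0$, we conclude that
\[
\Gamma\ge b\Omega(c\norm w^2-10\eps)\ge\eps\ge\norm p^2 .
\]

\emph{Case 2: $\norm w^2<C_0\eps$.} Now $\alpha_{ij}$, $\theta_{ij}$ and $\Omega$ are $1+O(\sqrt\eps)$. We have
\[
\sum_{i,j}p_iw_j(p_i-p_j+w_j-w_i)=\norm{w-p}^2 ,
\]
and the same sum with all signs positive is $\norm{w+p}^2\le2\norm{w-p}^2+8\norm p^2$. So \eqref{eq:Gamma} gives
\begin{equation}\label{eq:case2}
\Gamma\ge\tfrac b2\norm{w-p}^2+\tfrac12\Lambda-C\sqrt\eps\norm p^2 .
\end{equation}
In particular, $\Gamma\ge-1$.

It remains to compare this with the loss. We have $J=\E\ip{f_A^w}{f_B^w}-\sum_j(w_j-\hat w_j)g_j$ and $0\le g_j\le\rho_j\Omega$. Also
\[
\Phi(w)=\Phi_*-\frac12\sum_jb_j(w_j-p_j)^2-\sum_j(\nu-\rho_j)_+w_j .
\]
Since $\rho-\rho_j\le C\eps+(\nu-\rho_j)_+$, the error in Lemma~\ref{lem:expand} is $O(\sqrt\eps\norm w^2+\Lambda)$. Together, these give
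\[
\Phi_*-J\le C\big(\norm{w-p}^2+\Lambda+\sqrt\eps\norm p^2\big).
\]
By \eqref{eq:case2}, $\Gamma\ge c(\Phi_*-J)-C\delta^2\norm p^2$. This proves the claim for small $\delta$.
\end{proof}

\subsection{Proof of the convergence theorem}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
Return to the unnormalized weights, and define
\[
\Psi(t)=\sum_i\frac{p_i}{\sigma_i^2}\log\frac{U_i(t)}{U_i(0)} .
\]
By Lemma~\ref{lem:reduce}, $U_i\le d\sigma_i^2$ and $d\sigma_{\min}^2\le\sum_jw_j\le d\sigma_{\max}^2$. Since $g_i$ and $\ell_i$ are homogeneous of degree $-1$ in $(w,\hat w)$,
\begin{equation}\label{eq:Psi}
\Psi(0)=0,\qquad\Psi(t)\le\frac{\log(2d)}{\sigma_{\min}^2},\qquad\frac{\rd}{\rd t}\Psi=\frac{2\Gamma}{\sum_jw_j},
\end{equation}
where $\Gamma$ is evaluated at the normalized weights.

\emph{Existence.} By Lemma~\ref{lem:drift}, $\Psi$ is bounded below on bounded time intervals. Each of its terms is bounded above. So every $U_i$ with $p_i>0$ stays away from zero on such intervals, and there are at least three such indices. Hence all $g_i$ and $\ell_i$ stay bounded, and no $U_i$ reaches zero in finite time. Since $w_i\ge U_i$, the matrices $K_A,K_B$ keep full column rank, and the flow exists for all time.

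\emph{Part (a).} Lemma~\ref{lem:drift}(a) and \eqref{eq:Psi} give
\[
c\rho(1-\rho^2)\int_0^\infty\cE\,\rd t\le\int_0^\infty\Gamma\,\rd t\le\tfrac12\kappa d\log(2d).
\]
Here $\Psi$ is nondecreasing, so the lower bounds on $U_1,\dots,U_r$ are uniform in time. Thus $K_A$ and $K_B$ have bounded velocities, and $\cE$ is Lipschitz in $t$. A nonnegative integrable Lipschitz function tends to zero. The eigenvalues of $\Sigma_A$ are $\E[w_i\phi_i^2/\norm u^2]$, so the last claim follows by dominated convergence.

\emph{Part (b).} If $J\le\Phi_*-\delta\norm p^2$ throughout $[0,t]$, then Lemma~\ref{lem:drift}(b) and \eqref{eq:Psi} give
\[
t\le\frac{\kappa d\log(2d)}{2c\delta\norm p^2}<t_*:=C\kappa d^{9/4}\log(2d).
\]
As $J$ is nondecreasing, we have $J\ge\Phi_*-\delta\norm p^2$ for all $t\ge t_*$. Theorem~\ref{thm:law}(a) completes the argument.

\emph{Gaussian initialization.} The equation for the Gram matrices does not depend on $m$. It is smooth near the trajectory just studied on $[0,t_*]$. As $m\to\infty$, the initial Gram matrices converge in probability to those of Algorithm~\ref{algo}. By continuous dependence, $J(t_*)\ge\Phi_*-2\delta\norm p^2$ with probability tending to one.

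From then on, the weights remain in the compact set where this inequality holds and $\norm{W_A},\norm{W_B}$ have their initial values. On this set, Theorem~\ref{thm:law}(b) gives $\norm{\Sigma_A}^2,\norm{\Sigma_B}^2\le C\eps$, so $K_A$ and $K_B$ have rank at least three. Near such matrices $J$ is $C^2$, because $\norm\phi^2/\norm u^2$ and $\norm\psi^2/\norm v^2$ are locally uniformly integrable. The flow therefore continues for all time, and the inequality persists.
\end{proof}

\end{document}
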